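# One Random Datum Suffices: Operator Learning for Parametric PDEs with Independently Varying Boundary and Source Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduced-basis surrogates for a parametric PDE are usually built for fixed boundary and source data. When the data vary independently of the physical parameters, a common remedy is to compress them into modes and train on the joint input space. We prove that, for linear PDEs, training for one random datum is enough. With probability $1-\delta$ over a Gaussian datum, *every* surrogate with $n$ trunk functions and error $\varepsilon$ for that datum extends to new data without retraining. The extension uses at most $2n$ solves per new datum, at fixed parameter values, and a Galerkin correction in the original trunk. Its error is $O(n^3\varepsilon/\delta)$ when errors are measured uniformly in the parameter. It is $O(n\varepsilon/\delta)$ in the mean square, which is sharp. The bounds do not depend on the number of parameters or data modes, and need neither affine nor smooth parameter dependence. We also show that if the solution manifold of every unit load has Kolmogorov $n$-width at most $\varepsilon$, then the solution operators have $12n^2$-width at most $41\sqrt n\,\varepsilon$ in operator norm. Neither order can be improved.

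## 1. Introduction

Design studies and digital twins solve the same PDE for many material parameters and many load cases. Reduced basis (RB) methods handle the parameters well. For a fixed load, a Greedy search selects a few snapshots and inherits decay rates from the Kolmogorov widths of the solution manifold [1]. DeepONet [2] uses the same separated form, with spatial trunk functions and coefficients predicted by a branch network.

Wang and Lin [3] combined the two in RB–DeepONet, which has an RB trunk and a branch trained on the variational residual. In their Case I, the data are determined by the $p$ physical parameters. In their Case II, the data vary independently. They are then projected onto $r$ boundary and source modes, and the network is trained on inputs of dimension $p+r$. In their second example this raises the input dimension from $3$ to $147$. Their convergence theorem is qualitative and refers to the joint training distribution. It leaves open how much additional learning independent data require.

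Several lines of work address dependence on the data. Polynomial expansions have data-independent coefficient functions, but rely on regularity in the parameter [4]. Choulli and Zuazua [5] proposed a Greedy approximation of the resolvents, so that one parameter selection would serve all sources. They obtained an explicit selection criterion in one space dimension. Zahm and Nouy [6] interpolate inverse matrices using random probes. In their guarantee the number of probes grows at least linearly with the number of interpolation points. A single probe can suffice for a well-conditioned basis of matrices of high numerical rank [7], whereas a general linear family of dimension $q$ needs about $\sqrt q$ probes [8]. Cao and Zhang [9] reuse response spaces extracted from a neural solver trained for one condition.

We know of no theorem saying that a surrogate trained for one datum is accurate for others. Indeed, neither its trunk nor its branch transfers alone. We show that the two transfer *together*. For a new datum, the solution is close to a combination of the old branch functions with new spatial fields, plus an element of the old trunk space.

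Our contributions are:

- **Uniform transfer.** Any surrogate that is uniformly accurate for one Gaussian datum extends to new data, uniformly in the parameter and with a loss polynomial in its rank (Theorem 4.4). No approximability is assumed for any other datum.
- **Sharp mean-square transfer.** For the mean-square error used in network training, the loss is of order $n/\delta$, and this is optimal (Theorem 4.7, Example 1).
- **Widths of solution operators.** The widths of the individual solution manifolds control those of the resolvent family in operator norm, with optimal losses in dimension and error (Theorem 4.8, Examples 2 and 3).

The case $\varepsilon=0$ is the classical generic-rank argument of Flanders [10] and Amitsur [11]; see also [12]. Related row–column decompositions, for Schatten quasi-norms averaged over random combinations, appear in the noncommutative Khintchine inequalities [13]. Here we need a statement about one realization, valid for all surrogates and in a supremum norm. We combine the maximal-volume principle [14] with an estimate for logarithmic derivatives of vector-valued polynomials. Scalar forms of that estimate go back to Macintyre and Fuchs [15] and, for Gaussian inputs, to Kane [16].

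Section 2 fixes the setting and Section 3 describes the method. Section 4 contains the analysis, Section 5 proves sharpness, and Section 6 concludes.

## 2. Problem Setting

### 2.1. Parametric PDEs

Let $\Omega$ be a bounded Lipschitz domain. We consider
$$-\nabla\cdot(A(x;k)\nabla u)+c_0(x;k)u=f,\qquad k\in\mathcal D,$$
with Dirichlet, Neumann and Robin conditions. Let $V_0\subset V=H^1(\Omega)$ consist of the functions that vanish on the Dirichlet boundary $\Gamma_D$.

A *datum* is a pair $\xi=(\ell,g_D)$, where $\ell\in V_0'$ collects the source, Neumann and Robin terms. Fix a bounded linear lifting $E_D$ and write $u=w+E_Dg_D$. Then $w=w(k,\xi)\in V_0$ solves
$$a(w,v;k)=\mathfrak F(k,\xi)[v]:=\ell(v)-a(E_Dg_D,v;k)\qquad\forall v\in V_0. \tag{2.1}$$

**Assumption 2.1.** The set $\mathcal D$ is a compact metric space. The form $a$ is symmetric, bounded on $V$ with constant $M$, and coercive on $V_0$ with constant $\alpha$, uniformly in $k$. The data belong to a separable Hilbert space $\mathcal Y$ continuously embedded in $V_0'\times H^{1/2}(\Gamma_D)$. For each $\xi$, the map $k\mapsto w(k,\xi)$ is continuous.

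We put $\kappa=M/\alpha$ and $S(k)\xi=w(k,\xi)$. The linear operators $S(k):\mathcal Y\to V_0$ are uniformly bounded. The Kolmogorov width for the datum $\xi$ is
$$d_n(\xi)=\inf_{\dim W\le n}\ \max_{k\in\mathcal D}\operatorname{dist}_V\big(w(k,\xi),W\big).$$

### 2.2. Random data

Let $(e_j)$ be a finite or infinite sequence in $\mathcal Y$ with $\sum_j\|e_j\|^2<\infty$. For instance, the $e_j$ may be weighted boundary and source modes, or a library of load cases. The training datum is
$$G=\sum_j\gamma_je_j,\qquad \gamma_j\ \text{independent standard normal}.$$
We write $G'$ for an independent copy, and $\mathbb E'$ for the expectation over $G'$ with $G$ fixed.

Bounds for $G'$ also cover deterministic data. For every continuous seminorm $q$ on $\mathcal Y$,
$$q\Big(\sum_jb_je_j\Big)\le\|b\|_{\ell^2}\,\big(\mathbb E'q(G')^2\big)^{1/2}. \tag{2.2}$$
This follows from Jensen's inequality after conditioning on $\sum_jb_j\gamma_j'$.

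Throughout, $C$ denotes an absolute constant whose value may change.

## 3. Single-datum RB–DeepONet framework

### 3.1. Training for one datum

A *surrogate of rank $n\ge1$* is a function
$$w_\theta(k)=\sum_{i=1}^nc_i(k)\psi_i,\qquad \psi_i\in V_0,\quad c_i:\mathcal D\to\mathbb R\ \text{continuous}.$$
Its trunk space is $W=\operatorname{span}\{\psi_i\}$, with orthogonal projector $P$. Its branch space is $\mathcal C=\operatorname{span}\{c_i\}$.

We fit $w_\theta$ to $w(\cdot,G)$, which is a Case I problem. Any procedure is allowed, including Greedy RB–Galerkin, label-free RB–DeepONet, and a DeepONet with a learned trunk. The error can be bounded without labels by the usual residual estimator,
$$\|w(k,G)-w_\theta(k)\|_V\le\alpha^{-1}\|\mathfrak F(k,G)-a(w_\theta(k),\cdot\,;k)\|_{V_0'}.$$

### 3.2. Anchor parameters

An *anchor system* consists of points $k^1,\dots,k^J\in\mathcal D$ and functions $\lambda_1,\dots,\lambda_J\in\mathcal C$ such that
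$$\mathcal Ih:=\sum_{i=1}^J\lambda_i\,h(k^i)$$
satisfies $\mathcal Ic=c$ for all $c\in\mathcal C$. Its Lebesgue constant is $L=\max_k\sum_i|\lambda_i(k)|$. We use two constructions, neither of which involves the new data.

*Fekete anchors* maximize the absolute collocation determinant of a basis of $\mathcal C$. Cramer's rule gives $|\lambda_i|\le1$, so $J\le n$ and $L\le n$. If one only ensures that no exchange of a single point more than doubles the determinant, then $L\le2n$.

*Least-squares anchors* refer to a probability measure $\rho$ of full support on $\mathcal D$. By [17, Theorem 1.1, estimate (2)], there is a random choice of $2n$ points and weights, depending only on $\mathcal C$ and $\rho$, whose weighted least-squares projection satisfies
$$\mathbb E_{\mathcal I}\|h-\mathcal Ih\|_{L^2(\rho)}^2\le13\operatorname{dist}_{L^2(\rho)}(h,\mathcal C)^2\qquad\forall h\in L^2(\rho). \tag{3.1}$$
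Summing over coordinates extends (3.1) to Hilbert-valued $h$.

### 3.3. Extension to independent boundary and source data

For a new datum $\xi$, define the predictor
$$\widetilde w(k,\xi)=\sum_{i=1}^J\lambda_i(k)\,w(k^i,\xi).$$
The corrector $z\in W$ solves
$$a(z,v;k)=\mathfrak F(k,\xi)[v]-a(\widetilde w,v;k)\qquad\forall v\in W. \tag{3.2}$$
The prediction $\widehat w=\widetilde w+z$ is linear in $\xi$.

**Algorithm 1 (single-datum RB–DeepONet).**

1. *Training.* Draw $G$ and fit $w_\theta$ to $w(\cdot,G)$.
2. *Offline.* Choose anchors from $\mathcal C$ and factorize the $J$ corresponding operators.
3. *New datum or data mode.* Compute its lifting and its $J$ anchor solutions.
4. *Online.* Evaluate the branch at $k$, solve (3.2), and return $\widehat w+E_Dg_D$.

Since $z$ is the Galerkin projection of $w-\widetilde w$, Céa's lemma gives
$$\|w-\widehat w\|_V\le\sqrt\kappa\,\|(I-P)(w-\widetilde w)\|_V. \tag{3.3}$$

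### 3.4. Summary and comparison

Table 1 compares three ways to treat $p$ parameters and $r$ data modes.

*Table 1. Learning effort for independently varying data.*

| | Case II of [3] | One Case I model per mode | Algorithm 1 |
|---|---|---|---|
| Networks trained | $1$ | $r$ | $1$ |
| Input dimension | $p+r$ | $p$ | $p$ |
| Data used in training | joint samples | $r$ | $1$ |
| New mode needs training | yes | yes | no |

With an affine expansion of $Q_a$ terms, step 3 is performed once per mode and (3.2) is preassembled. A query then costs one branch evaluation and $O(Q_an^2r+n^3)$ operations. If step 3 is applied to the datum itself, there is no modal truncation and the Dirichlet condition holds exactly. The saving is in learning and parameter search: the method still stores $O(nr)$ spatial fields.

**Remark 3.1 (Generality).** Apart from (3.3) and Theorem 4.8(b), the analysis uses only that $S(k)$ is linear, uniformly bounded and strongly continuous. For uniformly inf–sup stable problems, including space–time formulations, one replaces (3.2) by residual minimization over $\widetilde w+W$, and $\sqrt\kappa$ by the condition number. One may also replace $V_0$ by a finite element space or by the Case II trunk of [3]. In the latter case all anchor solves are reduced solves.

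## 4. Convergence analysis

By (3.3), we must bound the part of $w(\cdot,\xi)$ that neither $\mathcal C$ nor $W$ captures. We bound it by derivatives, in the direction $\xi$, of determinants formed from the snapshots for $G$. These determinants do not involve the surrogate. One event therefore covers all surrogates.

### 4.1. Polynomials at a Gaussian point

**Lemma 4.1.** *Let $F$ be a trigonometric polynomial of degree at most $m\ge1$ with values in a Banach space. If $\vartheta$ is uniform on $[0,2\pi]$, then*
$$\mathbb P\big(\|F'(\vartheta)\|>t\|F(\vartheta)\|\big)\le23m/t\qquad\forall t>0.$$

*Proof.* Complexify the space, fix $\eta>0$, and put $U(z)=\log\max\{\|F(z)\|,\eta\}$ for $z=x+iy$. This function is continuous, subharmonic and $2\pi$-periodic, and $U\le m|y|+O(1)$. For $y\ge0$, let $h$ be the Poisson extension of $U|_{\mathbb R}$ plus $my$. The maximum principle for subharmonic functions bounded above gives $U\le h$ there.

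For $b\ge0$, the same principle on the half-plane $y\le b$ gives $U(x+iy)\le h(x+i(2b-y))$. Taking $b=(R+y)/2$, we obtain
$$U(x+iy)\le h(x+iR)\qquad(|y|\le R). \tag{4.1}$$
In particular, the bounded harmonic function $h(z+iR)-h(z)$ has nonnegative boundary values for each $R>0$. Hence $h_y\ge0$.

The function $\Phi=h_y+ih_x$ is a holomorphic function of $e^{iz}$ in the unit disc. It has positive real part and equals $m$ at the center. For $s>0$, the harmonic function $\operatorname{Re}\,[2\Phi/(\Phi+s)]$ is nonnegative, and is at least $1$ where $|\Phi|\ge s$. Its mean on a horizontal line is $2m/(m+s)$. Thus
$$\mathbb P\big(R|\Phi(\vartheta+iR)|\ge\tfrac13\big)\le6mR.$$
Moreover, $h(\vartheta+iR)-U(\vartheta)$ is nonnegative and has mean $mR$. It exceeds $\frac13$ with probability at most $3mR$.

Suppose that neither event occurs. The Schwarz–Pick inequality $|\Phi'|\le\operatorname{Re}\Phi/y$ yields $|\Phi(\vartheta+s+iR)|\le e^{|s|/R}/(3R)$. Integrating $h_x$ gives
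$$h(\vartheta+s+iR)\le U(\vartheta)+e/3\qquad(|s|\le R).$$
By (4.1) and Cauchy's estimate on the circle of radius $R$ about $\vartheta$,
$$\|F'(\vartheta)\|\le e^{e/3}R^{-1}\max\{\|F(\vartheta)\|,\eta\}.$$
Since $e^{e/3}<5/2$, the claim follows by taking $R=5/(2t)$ and letting $\eta\downarrow0$. ∎

**Proposition 4.2.** *Let $\omega$ be a continuous polynomial of degree at most $m\ge1$ from $\mathcal Y$ to a Banach space, and let $0<\delta<1$. With probability at least $1-\delta$,*
$$\big(\mathbb E'\|D\omega(G)G'\|^2\big)^{1/2}\le\frac{Cm}{\delta}\,\|\omega(G)\|.$$

*Proof.* Put $G_\vartheta=G\cos\vartheta+G'\sin\vartheta$. For each $\vartheta$, the pair $(G_\vartheta,\partial_\vartheta G_\vartheta)$ has the law of $(G,G')$. Lemma 4.1 for $F(\vartheta)=\omega(G_\vartheta)$ and Fubini's theorem give
$$\mathbb P\big(\|D\omega(G)G'\|>t\|\omega(G)\|\big)\le23m/t.$$
Take $t=46m/\delta$. By Markov's inequality, with probability at least $1-\delta$ the conditional probability of this event given $G$ is below $\frac12$. The conditional median of $\|D\omega(G)G'\|$ is then at most $t\|\omega(G)\|$. Finally, the root mean square of a seminorm of a centered Gaussian vector is at most an absolute constant times its median [18, Section 3.1]. ∎

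### 4.2. Transfer uniformly in the parameter

Let $B$ be the unit ball of $V_0$. Let $\mathcal M$ be the set of finite combinations of point evaluations $\mu(h)=\sum_lt_lh(k^l)$ with $\sum_l|t_l|\le1$. Define
$$x_\xi(\phi,\mu)=\big(\phi,\mu(w(\cdot,\xi))\big)_V,\qquad\phi\in B,\ \mu\in\mathcal M.$$
Let $\omega_i(\xi)$ be the family of all determinants $\det[x_\xi(\phi_a,\mu_b)]_{a,b\le i}$, with the supremum norm, and set $\omega_0=1$. This is a continuous homogeneous polynomial of degree $i$. Multilinearity and Hadamard's inequality give
$$v_i(\xi):=\|\omega_i(\xi)\|=\max_{k^1,\dots,k^i}\|w(k^1,\xi)\wedge\dots\wedge w(k^i,\xi)\|.$$
Thus $v_i$ is the largest volume spanned by $i$ snapshots. It is attained by point evaluations $\mu_b$ and suitable $\phi_a$.

**Lemma 4.3.** *Let $g$ be a datum and $\varepsilon>0$. Suppose that a surrogate of rank $n$ satisfies $\max_k\|w(k,g)-w_\theta(k)\|_V\le\varepsilon$. Put $\tau=(n+1)\varepsilon$. Then $\max_{0\le i\le n+1}\tau^{-i}v_i(g)$ is attained at some $j\le n$. Set*
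$$q(\xi)=\frac{\max_{i\ge0,\ |i-j|\le1}\tau^{-i}\|D\omega_i(g)\xi\|}{\tau^{-j}v_j(g)}.$$
*For every anchor system and every $\xi\in\mathcal Y$,*
$$\max_k\|(I-P)(w-\widetilde w)(k,\xi)\|_V\le8(1+L)\,\tau\,q(\xi).$$

*Proof.* Any $n+1$ values of $w_\theta$ satisfy a linear relation whose largest coefficient has modulus one. Hence one of the corresponding snapshots lies within $\tau$ of the span of the others. This gives $v_{n+1}(g)\le\tau v_n(g)$ and proves the first claim.

Choose $\phi_a,\mu_b$ so that the $j\times j$ matrix $\mathbf A=[x(\phi_a,\mu_b)]$ satisfies $|\det\mathbf A|=v_j(g)$ at the datum $g$. This number is positive because $v_0=1$. Take $\phi\in B$ orthogonal to $W$, and $\mu\in\mathcal M$ vanishing on $\mathcal C$. Border $\mathbf A$ with
$$\mathbf r_b=x(\phi,\mu_b),\qquad\mathbf s_a=x(\phi_a,\mu),\qquad x=x(\phi,\mu),$$
and put $\sigma=x-\mathbf r^\top\mathbf A^{-1}\mathbf s$. If $j=0$, then $\sigma=x$.

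We keep all test functionals fixed and regard these quantities as functions of the datum. A dot denotes the derivative at $g$ in the direction $\xi$. Both $\phi$ and $\mu$ annihilate $w_\theta$, so at $g$ we have $|\mathbf r_b|,|\mathbf s_a|\le\varepsilon$.

By the Schur complement formula and Cramer's rule, every entry of
$$\sigma/\tau,\qquad\mathbf A^{-1}\mathbf s,\qquad\mathbf r^\top\mathbf A^{-1},\qquad\tau\mathbf A^{-1}$$
has the form $\pm\Delta/\Delta_0$. Here $\Delta_0=\tau^{-j}\det\mathbf A$, and $\Delta$ is a coordinate of $\tau^{-i}\omega_i$ with $|i-j|\le1$. At $g$ we have $|\Delta|\le|\Delta_0|$ and $|\dot\Delta|,|\dot\Delta_0|\le q(\xi)|\Delta_0|$. Each of these entries therefore has derivative at most $2q(\xi)$ in modulus.

The product rule gives
$$\dot x=\dot\sigma+(\mathbf r^\top\mathbf A^{-1})^{\displaystyle\cdot}\,\mathbf s+\mathbf r^\top(\mathbf A^{-1}\mathbf s)^{\displaystyle\cdot}-\mathbf r^\top(\mathbf A^{-1})^{\displaystyle\cdot}\,\mathbf s.$$
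The PDE is linear in the datum, so $\dot x=x_\xi(\phi,\mu)$. Consequently,
$$|x_\xi(\phi,\mu)|\le2q(\xi)\big(\tau+2j\varepsilon+j^2\varepsilon^2/\tau\big)\le8\tau q(\xi).$$
Apply this with $\mu(h)=(h(k)-\mathcal Ih(k))/(1+L)$, and take the supremum over $\phi$ and $k$. ∎

**Theorem 4.4 (Uniform transfer from one datum).** *Suppose Assumption 2.1 holds, and let $0<\delta<1$.*

*(a) Fix $n$ and $\varepsilon>0$. With probability at least $1-\delta$ over $G$, every surrogate of rank $n$ with*
$$\max_k\|w(k,G)-w_\theta(k)\|_V\le\varepsilon$$
*satisfies, for every anchor system,*
$$\Big(\mathbb E'\max_{k\in\mathcal D}\|w(k,G')-\widehat w(k,G')\|_V^2\Big)^{1/2}\le C\sqrt\kappa\,(1+L)\,\frac{n^2}{\delta}\,\varepsilon. \tag{4.2}$$

*(b) With probability at least $1-\delta$, the same holds for all $n$ and all $\varepsilon>0$ simultaneously, with $n^4$ in place of $n^2$.*

*In both cases the right-hand side also bounds $\max_k\|w(k,\xi)-\widehat w(k,\xi)\|_V$ for every $\xi=\sum_jb_je_j$ with $\|b\|_{\ell^2}\le1$.*

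*Proof.* For (a), apply Proposition 4.2 to $\omega=(\tau^{-i}\omega_i)_{0\le i\le n+1}$ with the supremum norm. This polynomial does not depend on the surrogate. In Lemma 4.3 with $g=G$, we have $q(\xi)\le\|D\omega(G)\xi\|/\|\omega(G)\|$. Hence $(\mathbb E'q(G')^2)^{1/2}\le Cn/\delta$, and (4.2) follows from that lemma and (3.3).

For (b), apply Proposition 4.2 to each $\omega_i$, $i\ge1$, with failure probability $\delta/(2i^2)$. With probability at least $1-\delta$,
$$\big(\mathbb E'\|D\omega_i(G)G'\|^2\big)^{1/2}\le Ci^3\delta^{-1}v_i(G)\qquad\forall i.$$
At most three orders enter $q$, and they do not depend on $G'$. Therefore $(\mathbb E'q(G')^2)^{1/2}\le Cn^3/\delta$ for every $n$ and $\varepsilon$.

The last assertion follows from (2.2). ∎

With Fekete anchors, the bound (4.2) is $C\sqrt\kappa\,n^3\varepsilon/\delta$. Part (b) allows the rank and tolerance to be chosen after seeing $G$. In particular, an ordinary Greedy search for one random datum produces a model for new data, in any space dimension.

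**Corollary 4.5.** *With probability at least $1-\delta$, we have $\mathbb E'd_{2n}(G')\le Cn^5\delta^{-1}d_n(G)$ for all $n\ge1$.*

*Proof.* For $\varepsilon>d_n(G)$, take as surrogate the orthogonal projection onto an $n$-dimensional space with error at most $\varepsilon$. Use Fekete anchors. The proof of Theorem 4.4(b) bounds the distance from $w(k,G')$ to $W+\operatorname{span}\{w(k^i,G')\}$, a space of dimension at most $2n$. ∎

Up to these losses, the decay of the widths for a random datum thus depends only on the operator family and the covariance.

### 4.3. Transfer in the mean square

Fix $\rho$ as in Section 3.2. Identify $w(\cdot,\xi)\in L^2(\rho;V_0)$ with the Hilbert–Schmidt operator
$$X_\xi:L^2(\rho)\to V_0,\qquad X_\xi h=\int h(k)\,w(k,\xi)\,d\rho(k).$$
Let $Q$ be the orthogonal projector of $L^2(\rho)$ onto $\mathcal C$. In orthonormal bases, the exterior power $\wedge^iX$ is the matrix of all $i\times i$ minors of $X$.

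**Lemma 4.6.** *Let $X,H$ be Hilbert–Schmidt operators. Let $P,Q$ be orthogonal projectors of rank at most $n$ with $\|X-PXQ\|_{\rm HS}\le1$. Put $\omega(X)=(\wedge^iX)_{0\le i\le4n+7}$, with the Hilbert direct sum of the Hilbert–Schmidt norms. Then*
$$\|(I-P)H(I-Q)\|_{\rm HS}\le2\sqrt2\,\frac{\|D\omega(X)H\|}{\|\omega(X)\|}.$$

*Proof.* Set
$$\mathcal N=\|(I+XX^*)^{-1/2}H(I+X^*X)^{-1/2}\|_{\rm HS}.$$
Since $\|(I-P)X\|\le1$, we have $\|(I-P)(I+XX^*)^{1/2}\|\le\sqrt2$, and likewise for $Q$. Thus $\|(I-P)H(I-Q)\|_{\rm HS}\le2\mathcal N$.

Let $s_j$ be the singular values of $X$ and put $p_j=s_j^2/(1+s_j^2)$. Since $\sum_{j>n}s_j^2\le1$, we have $\sum_jp_j<n+1$. It remains to show that this inequality implies
$$\mathcal N^2\|\omega(X)\|^2\le2\|D\omega(X)H\|^2. \tag{4.3}$$
All these quantities are continuous in the Hilbert–Schmidt norm. They are unchanged by orthogonal changes of basis and by adding zero rows or columns. We may therefore assume that $X$ and $H$ are finite square matrices, with $X=\operatorname{diag}(s_j)$ and $s_j>0$.

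Let $y$ be the derivative, in the direction $H$, of the vector of minors of *all* orders. Let $y_i$ be its part of order $i$. For an index set $K$, write $s_K=\prod_{j\in K}s_j$. The only entries of $y$ that can be nonzero are:

- $s_K\sum_{j\in K}H_{jj}/s_j$, at position $(K,K)$;
- $\pm s_KH_{jl}$, at position $(K\cup\{j\},K\cup\{l\})$, where $j\ne l$ and $j,l\notin K$.

Put $Z=\prod_j(1+s_j^2)$, so that $Z\ge\|\omega(X)\|^2$. Let $\chi_j$ be independent Bernoulli variables with means $p_j$. The set $\{j:\chi_j=1\}$ equals $K$ with probability $s_K^2/Z$. With $b_j=H_{jj}/s_j$ and $Y=\sum_jb_j\chi_j$, we obtain
$$\|y\|^2/Z=\mathbb EY^2+\sum_{j\ne l}(1-p_j)(1-p_l)H_{jl}^2. \tag{4.4}$$
Since $\operatorname{Var}Y=\sum_j(1-p_j)^2H_{jj}^2$, this gives $\|y\|^2\ge Z\mathcal N^2$.

We next show that the high orders carry little of $y$. Write $Y=Y_j+b_j(\chi_j-p_j)$. Then $Y_j$ is independent of $\chi_j$ and $\mathbb EY_j^2\le\mathbb EY^2$, so
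$$\mathbb E[\chi_jY^2]=p_j\,\mathbb E\big(Y_j+b_j(1-p_j)\big)^2\le2p_j\mathbb EY^2+2p_j(1-p_j)b_j^2.$$
Summing over $j$ gives $\mathbb E[Y^2\sum_j\chi_j]\le(2n+4)\mathbb EY^2$. Weighting by the order multiplies the $(j,l)$ term of (4.4) by $1+\sum_{i\ne j,l}p_i\le n+2$. Hence
$$\sum_ii\,\|y_i\|^2\le(2n+4)\|y\|^2.$$
The orders $i\ge4n+8$ therefore carry at most half of $\|y\|^2$. This proves (4.3). ∎

**Theorem 4.7 (Mean-square transfer from one datum).** *Suppose Assumption 2.1 holds. Fix $n$, $\varepsilon>0$ and $0<\delta<1$. With probability at least $1-\delta$ over $G$, every surrogate of rank $n$ with $\|w(\cdot,G)-w_\theta\|_{L^2(\rho;V)}\le\varepsilon$ satisfies, with least-squares anchors,*
$$\Big(\mathbb E_{\mathcal I}\,\mathbb E'\|w(\cdot,G')-\widehat w(\cdot,G')\|_{L^2(\rho;V)}^2\Big)^{1/2}\le C\sqrt\kappa\,\frac n\delta\,\varepsilon.$$

*Proof.* The operator $PX_GQ$ is the orthogonal projection of $X_G$ onto $W\otimes\mathcal C$, and this space contains $w_\theta$. Hence $\|X_G-PX_GQ\|_{\rm HS}\le\varepsilon$.

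Apply Lemma 4.6 with $X=X_G/\varepsilon$ and $H=X_{G'}/\varepsilon$. Apply Proposition 4.2 to the polynomial $\xi\mapsto\omega(X_\xi/\varepsilon)$, which does not depend on the surrogate. With probability at least $1-\delta$,
$$\big(\mathbb E'\|(I-P)X_{G'}(I-Q)\|_{\rm HS}^2\big)^{1/2}\le Cn\varepsilon/\delta.$$
Now use (3.1) for $h=(I-P)w(\cdot,G')$, followed by (3.3). ∎

### 4.4. Approximation in operator norm

We finally treat the entire unit ball of $\mathcal Y$, which need not be compact. Define
$$d_n^*=\sup_{\|\xi\|\le1}d_n(\xi),\qquad D_n=\inf_{\dim\mathcal T\le n}\ \sup_k\ \inf_{T\in\mathcal T}\|S(k)-T\|_{\mathcal Y\to V_0},$$
where $\mathcal T$ ranges over linear spaces of bounded operators. Clearly $d_n^*\le D_n$. The following theorem is a converse.

**Theorem 4.8 (From solution manifolds to solution operators).** *Suppose Assumption 2.1 holds, and let $n\ge1$.*

*(a) For every $\varepsilon>d_n^*$, there are $j<4n$ parameters $k^i$, continuous functions $c_i$, and a subspace $W\subset V_0$ of dimension at most $8n$ such that*
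$$\sup_k\Big\|(I-P_W)\Big(S(k)-\sum_{i=1}^jc_i(k)S(k^i)\Big)\Big\|_{\mathcal Y\to V_0}\le40\sqrt n\,\varepsilon.$$

*(b) If $\mathcal Y=V_0'$, with homogeneous Dirichlet data, then $D_{12n^2}\le41\sqrt n\,d_n^*$.*

*Proof.* (a) Complexify $\mathcal Y$ and $V_0$. Splitting a complex unit datum into real and imaginary parts shows that its solution manifold lies within $\varepsilon$ of a space of complex dimension at most $2n$. Let $v_i^*$ be the supremum of $\|S(k^1)g\wedge\dots\wedge S(k^i)g\|$ over all parameters and all complex unit $g$, and set $v_0^*=1$.

Consider $4n$ independent snapshots for one such datum, with Gram matrix $\Gamma$. Its $2n$ smallest eigenvalues sum to at most $4n\varepsilon^2$, so $\operatorname{tr}\Gamma^{-1}\ge n/\varepsilon^2$. Some diagonal entry of $\Gamma^{-1}$ is then at least $1/(4\varepsilon^2)$. The corresponding snapshot lies within $2\varepsilon$ of the span of the others. Hence $v_{4n}^*\le2\varepsilon v_{4n-1}^*$.

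Let $j<4n$ be the smallest index with $v_{j+1}^*\le2\varepsilon v_j^*$. Then $v_j^*>0$. Choose a unit $g$ and $k^1,\dots,k^j$ whose snapshots have volume at least $v_j^*/2$, and let $W_{\mathbb C}$ be their span. Write the orthogonal projection of $S(k)g$ onto $W_{\mathbb C}$ as $\sum_ic_i(k)S(k^i)g$. Put
$$T=S(k)-\sum_ic_i(k)S(k^i).$$
Then $\|Tg\|\le2v_{j+1}^*/v_j^*\le4\varepsilon$.

For a unit $\xi\perp g$ and $z\in\mathbb C$, define
$$F(z)=\bigwedge_{i=1}^jS(k^i)(g+z\xi),\qquad F_+(z)=F(z)\wedge T(g+z\xi).$$
Replacing $T$ by $S(k)$ does not change $F_+$. On the circle $|z|^2=1/(4n)$, we therefore have $\|F\|\le\sqrt e\,v_j^*$ and $\|F_+\|\le\sqrt e\,v_{j+1}^*$. Cauchy's estimate gives
$$\|F'(0)\|\le2\sqrt{en}\,v_j^*,\qquad\|F_+'(0)\|\le4\sqrt{en}\,\varepsilon v_j^*.$$
Since $F(0)\wedge T\xi=F_+'(0)-F'(0)\wedge Tg$, it follows that
$$\tfrac12v_j^*\operatorname{dist}(T\xi,W_{\mathbb C})\le12\sqrt{en}\,\varepsilon v_j^*.$$
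Decomposing an arbitrary unit datum along $g$ and $g^\perp$ now gives
$$\operatorname{dist}(T\xi,W_{\mathbb C})\le(576en+16)^{1/2}\varepsilon\le40\sqrt n\,\varepsilon.$$
For real data, replace $c_i$ by $\operatorname{Re}c_i$, and let $W$ be spanned by the real and imaginary parts of the $j$ snapshots.

(b) Let $(\psi_a)$ be an orthonormal basis of $W$. Let $z_a(k)$ be the solution for the unit load $(\psi_a,\cdot)_V$. By symmetry of the bilinear form,
$$P_WS(k)\ell=\sum_a\ell(z_a(k))\,\psi_a.$$
Each $z_a(k)$ lies within $\varepsilon$ of a fixed space of dimension at most $n$. Thus $P_WS(k)$ lies within $\sqrt{8n}\,\varepsilon$ of a fixed space of operators with range in $W$ and dimension at most $8n^2$.

Add to this space the operators $(I-P_W)S(k^i)$. The total dimension is at most $12n^2$. The two errors have orthogonal ranges, so the total error is at most $\sqrt{1608n}\,\varepsilon\le41\sqrt n\,\varepsilon$. Let $\varepsilon\downarrow d_n^*$. ∎

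## 5. Examples and sharpness

All examples concern $-(Au')'=\ell$ on $(0,1)$ with $\frac13\le A\le1$. We use the norm $\|v\|_V=\|v'\|_{L^2}$ and identify $v$ with $v'$. We identify the load $\ell(v)=\int hv'$ with $h$. The intervals $I_l$ form a partition of $(0,1)$ into equal parts. If $\Gamma_D=\{0\}$, then $S(k)h=h/A(\cdot\,;k)$.

### 5.1. Example 1: The factor $n/\delta$ is necessary

Take $\Gamma_D=\{0\}$ and $\mathcal D=[-1,1]^{n+1}$, with the uniform measure. Put $1/A=2+k_l$ on $I_l$, and let $e_l$ be the normalized indicator of $I_l$. Then
$$w(k,G)=\sum_{l=1}^{n+1}\gamma_l(2+k_l)e_l.$$
For $\delta\le\frac12$, choose $\varepsilon$ so that $\mathbb P(|\gamma_1|\le\varepsilon/3)=3\delta/(2n+2)$. The density of $|\gamma_1|$ exceeds $0.48$ on $[0,1]$, so $\varepsilon\le10\delta/n$.

With probability at least $1-e^{-3\delta/2}>\delta$, some $l$ satisfies $|\gamma_l|\le\varepsilon/3$. Omitting the $l$-th term gives a surrogate of rank $n$ with uniform error at most $\varepsilon$.

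For every anchor system, the $e_l$-component of $\widehat w(\cdot,G')$ belongs to $\mathcal C$ and so does not depend on $k_l$. The true component is $\gamma_l'(2+k_l)$. The root mean square error is therefore at least
$$\frac1{\sqrt3}\ge\frac{n\varepsilon}{18\delta}.$$
Thus Theorem 4.7 is sharp in both $n$ and $\delta$, and the dependence on $\delta$ in Theorem 4.4 is sharp.

### 5.2. Example 2: The factor $\sqrt n$ is necessary

Take $\Gamma_D=\{0\}$, $\mathcal D=\{1,\dots,m\}$, $\mathcal Y=V_0'$ and $1/A=1+\mathbf 1_{I_k}$. This describes an inclusion with $m$ possible positions. For a unit $h$, use the span of $h$ and its $n-1$ largest pieces $\mathbf 1_{I_l}h$. Every other piece has norm at most $n^{-1/2}$, so $d_n^*\le n^{-1/2}$.

Suppose that, for a finite-dimensional $W$ and some operators $T_i$,
$$\max_k\Big\|(I-P_W)\Big(S(k)-\sum_{i=1}^Nc_i(k)T_i\Big)\Big\|\le\tfrac14.$$
Choose unit functions $h_l\perp W$ supported in $I_l$. The function $k\mapsto\sum_ic_i(k)(h_l,T_ih_l)$ is uniformly within $\frac14$ of $1+\mathbf 1_{\{k=l\}}$.

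These $m$ functions lie in a space of dimension at most $N$. Their supremum norms are at most $\frac94$ and their mutual distances are at least $\frac12$. Comparing volumes gives $m\le10^N$.

For any prescribed $N$, the choice $m>10^N$ therefore forces an error of at least $\frac14\ge\frac14\sqrt n\,d_n^*$. The factor $\sqrt n$ is needed in both parts of Theorem 4.8, however quickly the dimensions are allowed to grow with $n$.

### 5.3. Example 3: The corrector and the dimension $n^2$ are necessary

Take $\Gamma_D=\{0,1\}$, $\mathcal D=[1,2]^m$, $\mathcal Y=V_0'$ and $1/A=k_l$ on $I_l$. Solutions and loads now correspond to functions of mean zero, and
$$S(k)h=\frac1A\Big(h-\frac{\int h/A}{\int1/A}\Big).$$
For each $h$, all solutions lie in the span of the functions $\mathbf 1_{I_l}h$ and $\mathbf 1_{I_l}$. Hence $d_{2m}^*=0$.

For $h_l=\mathbf 1_{I_l}-1/m$ and $i\ne l$, however,
$$(h_i,S(k)h_l)=-\frac{k_ik_l}{m(k_1+\dots+k_m)}.$$
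These $m(m-1)/2$ functions of $k$ are linearly independent. Thus $D_N>0$ for $N<m(m-1)/2$, and the quadratic dimension in Theorem 4.8(b) is necessary.

The example also explains the form of Algorithm 1. Every datum has an exact surrogate of rank $2m$. For $m\ge6$, no branch space of that dimension is exact for all data. No finite-dimensional trunk is exact for all data either, because $S(k)$ is onto. Both the predictor and the corrector are needed.

## 6. Conclusions and future work

For linear parametric PDEs, learning with independently varying data reduces to learning with one random datum. The reduction applies to every separated surrogate, however it was trained. Its loss depends only on the rank, the confidence level and the stability constant. It is sharp in the mean square, and the corresponding comparison of Kolmogorov widths is sharp in operator norm.

The results are conditional on an accurate fit for the training datum and do not show that an optimizer finds one. Each new data mode still requires $O(n)$ solves. In the uniform estimate with Fekete anchors, the optimal power of $n$ lies between $1$ and $3$, and we have not determined it. The proofs use linearity in the data in an essential way, and the corresponding question for nonlinear PDEs remains open.
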